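\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ts}{\theta_*}
\newcommand{\ue}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret for Linear Bandits with Feature Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit with feature feedback, a randomly chosen action reveals each of the $k$ relevant features with probability at least $p$. Oswal, Bhargava and Nowak obtained regret $\tilde O(k\sqrt T+1/p^2)$ without knowledge of $k$ or $p$. This paper gives an algorithm that needs no additional knowledge or assumption and, on any fixed action set, has expected regret
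\[
O\Big(k\sqrt T+\frac{\log(ek)}{p}+\frac{\kappa^2}{k^2p^2}\Big).
\]
Here $\kappa\in[1,k]$ measures the tendency of features to be revealed together. It equals $1$ if they are revealed independently or one at a time, and the quadratic term is then smaller by a factor of $k^2$. We prove that all three terms are tight up to constants. The first two are the minimax regret when $k$ and $p$ are known, and the third is the price of not knowing them. The upper bound extends, up to logarithmic factors, to adaptively changing action sets and to noisy feedback. If the features' discovery rates have no large gaps, as under Zipf's law, the quadratic term can be replaced by $\log(T)/p$.
\end{abstract}

\section{Introduction}

A linear bandit algorithm repeatedly chooses an action $x_t\in\Real^d$ and observes the reward
\begin{equation}\label{eq:reward}
y_t=\ip{x_t}{\ts}+\eta_t,
\end{equation}
where $\ts$ is unknown and $\eta_t$ is noise. Over $T$ rounds the optimal regret is of order $d\sqrt T$. Sparsity helps only in part: if $\ts$ has $k$ nonzero entries, the worst-case regret is still about $\sqrt{kdT}$ \citep{ay12,ls20}.

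\citet{obn} showed that $d$ disappears from the regret when the user also marks some of the relevant features. They assume that a uniformly random action, which we call a \emph{probe}, causes each relevant feature to be marked with probability at least $p$. Their algorithm, FF-OFUL, probes with probability $1/\sqrt t$ in round $t$ and otherwise runs a linear bandit on the features marked so far. Their main theorem bounds its regret by $\tilde O(k\sqrt T+1/p^2)$, with a leading term of order $k\sqrt T\log^2T$. This guarantee is vacuous until $T\approx1/p^2$, although about $\log(k)/p$ probes suffice to find every relevant feature.

An obvious response is to probe on a faster schedule. But a schedule fixed in advance has two weaknesses.
\begin{enumerate}
\item It cannot tell how much probing is affordable. A budget of $k\sqrt T$ probes would leave the order of the regret unchanged, but $k$ is unknown.
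\item It cannot tell whether probing is succeeding. The probes needed to collect the support must be paid for at some point, and spreading $n$ of them over $n^2$ rounds squares their cost.
\end{enumerate}
We address both with one rule: \emph{in round $t$, with $j$ features known, probe unless $j\sqrt t$ probes have been made since the last discovery}. This rule can fail at each of $k-1$ stages, but the failure probabilities decay geometrically away from the first and last stage. Early on, many features remain and discoveries are frequent. Later they are rare, but the rule waits longer. Table~\ref{tab} lists the resulting bounds. We also prove lower bounds showing that the rule is optimal up to constants.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Setting & Order of regret\\
\midrule
\citet{obn} & changing actions & $k\sqrt T\log^2T+\tilde O(1/p^2)$\\
Theorem~\ref{thm:main}(a) & changing actions & $k\sqrt T\log T+\log(ek)/p+\kappa^2/(kp)^2$\\
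Theorem~\ref{thm:main}(b) & fixed actions & $k\sqrt T+\log(ek)/p+\kappa^2/(kp)^2$\\
Theorem~\ref{thm:lower} & lower bound & the previous row, capped at $T$\\
Theorem~\ref{thm:gap} & fixed actions, no gaps & $k\sqrt T+\log(ekT)/p$\\
\bottomrule
\end{tabular}
\caption{Bounds for unknown $k$ and $p$. The first two rows hold with a fixed high probability and fixed norm bounds, and the others hold in expectation. Always $1\le\kappa\le k$, and $\kappa=1$ for independent marks.}\label{tab}
\end{table}

\subsection{Motivating Application}

Take the news recommender considered by \citet{obn}, in which a reader rates articles and highlights words. Suppose the reader cares about $k=50$ words. In one random article out of twenty she highlights one of them, each being equally likely. Then $p=10^{-3}$ and $\kappa=1$. Ignoring constants, the earlier discovery cost is $1/p^2=10^6$. The two terms that replace it are $\log(k)/p\approx3900$ and $1/(kp)^2=400$. The quantity that gets squared is now the waiting time for \emph{some} word to be highlighted, instead of the waiting time for a particular word.

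\subsection{Definitions}

In round $t$ the learner chooses $x_t$ from a nonempty compact set $\cX_t\subset\Real^d$, which may depend on the past. If $\cX_t$ is infinite, ``uniform'' refers to a given probability measure on it. The $\sigma$-field $\cF_{t-1}$ contains the first $t-1$ rounds and $\cX_t$. Given $\cF_{t-1}$ and $x_t$, the noise in \eqref{eq:reward} is centered and $\sigma$-sub-Gaussian, with $\sigma>0$ known. As in \citet{obn}, we assume $|\ip{x}{\ts}|\le1$ for all $x\in\cX_t$. The regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{x\in\cX_t}\ip{x}{\ts}-\ip{x_t}{\ts}\Big),
\]
so each round contributes at most $2$. The results that use OFUL also need known bounds $\|\ts\|_2\le S$ and $\|x\|_2\le L$.

We write $[n]=\{1,\dots,n\}$, and $C$ denotes a universal constant that may change from line to line. The notation $\tilde O$ treats $\sigma$ as a constant and hides logarithmic factors, none of which involves $d$.

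\subsection{Related Work}

Optimistic algorithms for linear bandits were developed by \citet{auer02}, \citet{dani08} and \citet{ay11}. For fixed action sets, \citet{wang26} and \citet{gopalan26} recently obtained expected regret $O(d\sqrt T)$ with no logarithmic factor. We use such algorithms as subroutines and claim no novelty for that rate. Sparse linear bandits were studied by \citet{ay12} and, with unknown sparsity, by \citet{jin24}. Their bounds for general action sets grow polynomially with $d$. Feature feedback was analyzed for classification by \citet{poulis17} and brought to bandits by \citet{obn}, whose bound is the best we know of for this model. We keep their plan of interleaving probes with a bandit algorithm on the marked features.

Stopping a search according to the waiting time for a new item is a classical idea in the estimation of population size \citep{darling67,samuel68}; see \citet{mizuno21} for a recent version. That work concerns equally likely items drawn one at a time. Here the rates are unknown and unequal, marks may be dependent, and a pause in the search is paid for in regret. The rule in Section~\ref{sec:early} follows the principle of \citet{good53} that rarely seen items signal unseen ones.

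Our lower bound on adaptation uses the hidden-arm argument known from bandits with many optimal arms \citep{zhu20,deheide21,ji26}. Our $\log(k)/p$ lower bound borrows additive secret sharing from cryptography.

\section{Model for Feature Feedback}

After playing $x_t$, the learner observes $y_t$ and a set $\cI_t\subseteq[d]$ of marked features. The following three assumptions are those of \citet{obn}.

\begin{ass}[Sparsity]\label{a:sparse}
The support $\cK$ of $\ts$ has unknown size $k\ge1$.
\end{ass}

\begin{ass}[Discoverability]\label{a:disc}
There is an unknown $p>0$ such that, whenever $x_t$ is drawn uniformly from $\cX_t$, we have $\Pr(i\in\cI_t\mid\cF_{t-1})\ge p$ for all $i\in\cK$.
\end{ass}

Actions chosen in any other way may produce no marks at all. One passage of \citet{obn} can be read as imposing the bound in every round. We say that feedback is \emph{passive} if this stronger condition holds, that is, if $\Pr(i\in\cI_t\mid\cF_{t-1},x_t)\ge p$ for all $i\in\cK$ and every choice of $x_t$.

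\begin{ass}[Noise]\label{a:noise}
There is a fixed set $\cK'$ of irrelevant features, of unknown size $k'$, such that $\cI_t\subseteq\cK\cup\cK'$ for all $t$.
\end{ass}

As in their main theorem, we take $k'=0$, except in Corollary~\ref{cor:noise}. Our bounds involve one more quantity. It is defined for every instance and is not given to the algorithm.

\begin{defn}[Dispersion]
The dispersion is the smallest $\kappa\ge1$ such that, whenever $x_t$ is drawn uniformly,
\[
\mathrm{Var}\big(|\cI_t\cap U|\,\big|\,\cF_{t-1}\big)\le\kappa\,\E\big(|\cI_t\cap U|\,\big|\,\cF_{t-1}\big)\qquad\text{for all }U\subseteq\cK .
\]
We write $\Lambda=\kappa/(kp)$.
\end{defn}

A random variable $Z\in[0,m]$ satisfies $\E Z^2\le m\E Z$. Hence $\kappa\le m$ if the user marks at most $m$ features per round. In particular, $\kappa\le k$ and $\Lambda\le1/p$ always hold. If the marks of a probe are pairwise independent or negatively correlated, the variance is at most the mean, so $\kappa=1$. The appendix of \citet{obn} states independence as part of the model, although the union bound there does not use it. We do not assume it.

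\section{Algorithm}

Our method calls a standard linear bandit algorithm, the \emph{base}, on the marked coordinates. We first record the two known guarantees that we need. Part (a) is due to \citet{ay11}. The rate in part (b) is that of \citet{wang26} and \citet{gopalan26}. Appendix~\ref{app:base} derives both in the exact form stated here.

\begin{thm}[Base algorithms]\label{thm:base}
Consider a linear bandit in dimension $j$ with mean rewards in $[-1,1]$ and conditionally $\sigma$-sub-Gaussian noise.

(a) With probability at least $1-\delta$, OFUL with ridge parameter $1/S^2$ satisfies, for all $n$,
\[
R_n\le U_j(n,\delta):=\sqrt{8n\Gamma}\,\Big(1+\sigma\sqrt{\Gamma+2\log(1/\delta)}\Big),\qquad \Gamma=j\log\Big(1+\frac{nS^2L^2}{j}\Big).
\]

(b) On a fixed compact action set, a phased elimination algorithm satisfies $\E R_n\le C(1+\sigma)j\sqrt n$ for all $n$.
\end{thm}

Algorithm~\ref{alg} maintains the set $\cR$ of features marked so far and the number $D$ of probes since the last discovery. It probes while $D<\alpha|\cR|\sqrt t$. Since this threshold grows with $t$, every pause in probing is temporary. The algorithm also counts the number $h(i)$ of probes in which feature $i$ was marked. These counts matter only when the parameter $c$ is positive, and we take $c=0$ until Section~\ref{sec:early}.

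\begin{algorithm}[t]
\caption{Patient Probing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a base algorithm, $\alpha>0$, $c\ge0$.
\STATE Set $\cR=\emptyset$, $D=0$ and $h\equiv0$.
\FOR{$t=1,2,\dots$}
\IF{$\cR=\emptyset$, or $D<\alpha|\cR|\sqrt t$, or $h(i)<c\log t$ for some $i\in\cR$}
\STATE Probe: play a uniformly random $x_t\in\cX_t$ and observe $\cI_t$.
\STATE Add one to $D$, and to $h(i)$ for each $i\in\cI_t$.
\ELSE
\STATE Let the base choose from $\cX_t$ projected onto the coordinates $\cR$.
\STATE Play an action with that projection, pass $y_t$ to the base, and observe $\cI_t$.
\ENDIF
\IF{$\cI_t\not\subseteq\cR$}
\STATE Set $\cR=\cR\cup\cI_t$ and $D=0$. Start a fresh copy of the base on $\cR$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm uses none of $k$, $p$, $\kappa$ or $T$. All its linear algebra takes place in dimension at most $k$.

\section{Regret Analysis}

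This section states the upper bound, outlines its proof, and gives matching lower bounds. It then shows how a condition on the discovery rates removes the quadratic term. Complete proofs are in the appendices.

\subsection{Regret Bound for Algorithm~\ref{alg} (Patient Probing)}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:sparse}--\ref{a:noise} hold with $k'=0$, and run Algorithm~\ref{alg} with $c=0$.

(a) Let $\delta\in(0,1)$ and $\alpha=\log(9/\delta)$, and let the base be OFUL with confidence parameter $\delta/3$. With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le U_k(T,\delta/3)+2k\sqrt T\log\frac9\delta+\frac2p\log\frac{3k}\delta+\frac{16\kappa^2}{k^2p^2}+5 .
\]

(b) Let the action set be fixed, let $\alpha=1$, and let the base be that of Theorem~\ref{thm:base}(b). For all $T\ge1$,
\[
\E R_T\le C(1+\sigma)k\sqrt T+\frac{2\log(ek)}p+\frac{96\kappa^2}{k^2p^2}.
\]

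(c) If feedback is passive, both bounds hold without the term containing $\kappa$.
\end{thm}

The terms in (b) account, in order, for:
\begin{enumerate}
\item running the base on the full support, and probing for further features that do not exist;
\item the probes that collect the support;
\item the rounds given to the base while a relevant feature is still missing.
\end{enumerate}

For $\delta\ge1/T$ and fixed $S,L,\sigma$, the first two terms in (a) are $O(k\sqrt T\log T)$. So even when $\kappa=k$, part (a) saves a factor $\log T$ in the leading term of \citet{obn} and removes the logarithms from their $1/p^2$ term. For smaller $\kappa$ the gain is polynomial. By considering whether $1/(kp)\le\sqrt T$, one sees that $\min\{T,1/p\}\le k\sqrt T+\Lambda^2$, so the regret is $\tilde O(k\sqrt T+\Lambda^2)$. Since $\min\{T,\Lambda^2\}\le\Lambda\sqrt T$, it is $\tilde O(k\sqrt T)$ at \emph{every} horizon as soon as $p\ge\kappa/k^2$. The earlier bound gives this only for $p\gtrsim1/k$. For example, with independent marks, $p=k^{-2}$ and $T=k^4$, the earlier bound is linear in $T$, while (b) gives $O(T^{3/4})$.

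The gain survives when irrelevant features are marked, no matter when they first appear. The corresponding bound of \citet{obn} is $\tilde O((k+k')\sqrt T+1/p^2)$.

\begin{cor}\label{cor:noise}
Let Assumptions~\ref{a:sparse}--\ref{a:noise} hold with any $k'$. The variant of Algorithm~\ref{alg} in Appendix~\ref{app:noise}, which knows none of $k,k',p,\kappa,T$, satisfies
\[
R_T=\tilde O\Big((k+k')\sqrt T+\frac{\kappa^2}{k^2p^2}\Big)
\]
for all $T$ with probability at least $1-\delta$.
\end{cor}

\subsubsection{Proof Sketch of Main Result}

The probes are easy to count. About $\log(ek)/p$ of them complete the support, and at most $\alpha k\sqrt T+1$ follow. The main task is to count the rounds given to the base too early.

With $j$ features known, the second moment method shows that a probe finds nothing new with probability at most $(1+(k-j)p/\kappa)^{-1}$. For the base to be called in round $t$, this must happen $\alpha j\sqrt t$ times in a row. The exponent $j$ compensates for the shrinking factor $k-j$:
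\[
\Big(1+\frac{(k-j)p}\kappa\Big)^{j}\ \ge\ \Big(1+\frac{kp}{2\kappa}\Big)^{\min\{j,\,k-j\}}.
\]
The union bound over $j$ is therefore at most twice a geometric series, and it loses no factor depending on $k$. For $\Lambda\ge1$, the probability of an early call after round $t$ decays exponentially in $\alpha\sqrt t/\Lambda$. Summing over $t$ gives $O(\Lambda^2/\alpha^2)$ such calls. The remaining rounds form a correctly specified $k$-dimensional bandit problem.

\paragraph{Lower bound.}
Let $\cM(k,p,\kappa)$ be the class of instances, in any dimension, that have a fixed action set, standard Gaussian noise, dispersion at most $\kappa$, and satisfy Assumptions~\ref{a:sparse}--\ref{a:noise} with $k'=0$. We also require that a feature be marked only when it is nonzero in the action played.

\begin{thm}\label{thm:lower}
Let $k\ge3$, $p\in(0,1]$, $\kappa\in[1,k]$ and $T\ge1$.

(a) For every algorithm, even one that knows $k$, $p$ and $T$, some instance in $\cM(k,p,1)$ with passive, independent marks has
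\[
\E R_T\ge\frac1C\min\Big\{T,\ k\sqrt T+\frac{\log k}p\Big\}.
\]

(b) Let $A\ge1$. Suppose an algorithm has $\E R_t\le A\sqrt t$ for all $t\le T$ on all instances in $\cM(1,1,1)$ with $S,L\le2$. Then some instance in $\cM(k,p,\kappa)$ with $S,L\le2$ has
\[
\E R_T\ge\frac18\min\Big\{T,\ \Big\lfloor\Big(\frac{\kappa}{72Akp}\Big)^2\Big\rfloor\Big\}.
\]
For $\kappa=1$, the marks of a probe in this instance are independent.
\end{thm}

The hypothesis of (b) asks only for $\sqrt t$ regret when there is a single relevant feature and it is always marked. Algorithm~\ref{alg} satisfies it with a universal $A$. By (a) and (b), every algorithm that satisfies it has worst-case regret on $\cM(k,p,\kappa)$ of order at least
\[
\min\Big\{T,\ k\sqrt T+\frac{\log k}p+\frac{\kappa^2}{k^2p^2}\Big\},
\]
with a constant depending only on $A$. Theorem~\ref{thm:main}(b) attains this for all $k,p,\kappa,T$ simultaneously. Taking $\kappa=k$ shows that the power $1/p^2$ cannot be improved without reference to a quantity such as $\kappa$.

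Part (a) alone is the minimax rate under passive feedback, by Theorem~\ref{thm:main}(c). It is also the minimax rate when $k$ is known, since one can then probe until $k$ features have appeared (Lemma~\ref{lem:probes}).

The instances behind the $\log(k)/p$ term have a very large $L$. This is allowed in the comparison, because Theorem~\ref{thm:main}(b) does not depend on norms. The instances for the other two terms have $SL\le4$. So under bounded norms Theorem~\ref{thm:main}(b) remains tight, except possibly for the factor $\log k$ in its middle term.

\subsection{Better Early-Regret Bounds}\label{sec:early}

The instance in Theorem~\ref{thm:lower}(b) has one feature that is always marked, while the others are marked at the much smaller rate $p$. Nothing that the learner sees early on hints at the rare features. We now show that the quadratic term requires a gap of this kind.

\begin{ass}[No gaps]\label{a:gap}
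For some $\rho\ge1$, the relevant features can be put in a fixed order such that, in every probe, the conditional marking probabilities of consecutive features differ by a factor of at most $\rho$.
\end{ass}

Equal rates give $\rho=1$. Rates proportional to $1/i$ (Zipf's law), or even to $2^{-i}$, give $\rho=2$. The marks may be arbitrarily dependent. With $c>0$, Algorithm~\ref{alg} keeps probing until each known feature has been marked $c\log t$ times, by which time its neighbors in the order have probably appeared as well.

\begin{thm}\label{thm:gap}
In the setting of Theorem~\ref{thm:main}(b), run Algorithm~\ref{alg} with $c>0$. The bound of Theorem~\ref{thm:main}(b) still holds up to a factor $C(1+c)$. If Assumption~\ref{a:gap} holds with $\rho\le c/3$, then in addition
\[
\E R_T\le C\Big((1+\sigma)k\sqrt T+\frac{\log(ek)+c\log T}p\Big)\qquad\text{for all }T\ge1.
\]
\end{thm}

Thus the single choice $c=6$ is optimal up to constants in the worst case, and it has regret $\tilde O(k\sqrt T+1/p)$ for equal or Zipf rates.

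\section{Conclusion}

We have determined the regret of linear bandits with feature feedback on fixed action sets, up to constants. Collecting the support costs $\log(k)/p$. Not knowing when the collection is complete costs $\kappa^2/(kp)^2$. A rule based on the time since the last discovery pays no more than this, and it can be combined with any anytime base algorithm. We have not determined whether the factor $\log k$ is needed under bounded norms, nor the exact power of $\log T$ for changing action sets. Our results are theoretical, and the algorithm has not been tested on human feedback.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{ay11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abbasi-Yadkori et~al.(2012)]{ay12} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.
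\bibitem[Auer(2002)]{auer02} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[Dani et~al.(2008)]{dani08} V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem[Darling and Robbins(1967)]{darling67} D.~A. Darling and H.~Robbins. Finding the size of a finite population. \emph{Ann. Math. Statist.}, 38, 1967.
\bibitem[de~Heide et~al.(2021)]{deheide21} R.~de~Heide, J.~Cheshire, P.~M\'enard and A.~Carpentier. Bandits with many optimal arms. arXiv:2103.12452.
\bibitem[Good(1953)]{good53} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.
\bibitem[Gopalan(2026)]{gopalan26} A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem[Ji et~al.(2026)]{ji26} K.~Ji, Q.~Di, Q.~Zhao, H.~Zhao and Q.~Gu. Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659.
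\bibitem[Jin et~al.(2024)]{jin24} T.~Jin, K.~Jang and N.~Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Mizuno and Komatsuzaki(2021)]{mizuno21} Y.~Mizuno and T.~Komatsuzaki. A note on enumeration by fair sampling. arXiv:2104.01941.
\bibitem[Oswal et~al.(2020)]{obn} U.~Oswal, A.~Bhargava and R.~Nowak. Linear bandits with feature feedback. \emph{AAAI}, 2020. arXiv:1903.03705.
\bibitem[Poulis and Dasgupta(2017)]{poulis17} S.~Poulis and S.~Dasgupta. Learning with feature feedback: from theory to practice. \emph{AISTATS}, 2017.
\bibitem[Samuel(1968)]{samuel68} E.~Samuel. Sequential maximum likelihood estimation of the size of a population. \emph{Ann. Math. Statist.}, 39, 1968.
\bibitem[Wang(2026)]{wang26} K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457.
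\bibitem[Zhu and Nowak(2020)]{zhu20} Y.~Zhu and R.~Nowak. On regret with multiple best arms. arXiv:2006.14785.
\end{thebibliography}

\appendix

\section{The Base Algorithms}\label{app:base}

\begin{proof}[Proof of Theorem~\ref{thm:base}(a)]
Let $V_t=S^{-2}I+\sum_{s\le t}x_sx_s^\top$ and $\beta=1+\sigma\sqrt{\Gamma+2\log(1/\delta)}$. Theorem~2 and Lemmas~10 and~11 of \citet{ay11} give two facts. First, with probability at least $1-\delta$ all the confidence ellipsoids contain $\ts$, and up to time $n$ their radii are at most $\beta$. Second, $\sum_{t\le n}\min\{1,\|x_t\|^2_{V_{t-1}^{-1}}\}\le2\Gamma$. By optimism and $\beta\ge1$, round $t$ has regret at most $2\beta\min\{1,\|x_t\|_{V_{t-1}^{-1}}\}$. Cauchy--Schwarz gives $R_n\le2\beta\sqrt{2n\Gamma}$.
\end{proof}

For part (b) we use phased elimination \citep[Chapter~22]{ls20}. As in \citet{wang26}, later phases are allowed to fail more often. We need the Kiefer--Wolfowitz theorem \citep[Theorem~21.1]{ls20}: a compact set spanning $\Real^r$ carries a distribution $\pi$, supported on at most $r(r+1)/2$ points, such that $a^\top(\sum_b\pi(b)bb^\top)^{-1}a\le r$ for every $a$ in the set.

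\begin{proof}[Proof of Theorem~\ref{thm:base}(b)]
Run blocks $J=1,2,\dots$, each starting afresh with $\cA_1$ equal to the whole action set. Block $J$ has phases $i=1,\dots,J$, with
\[
n_i=j^24^{i-1},\qquad \epsilon_i=\sigma j/\sqrt{n_i}=\sigma2^{1-i},\qquad w_i=\epsilon_i2^{(J-i)/2}.
\]
In phase $i$, work in the span of $\cA_i$ and take the distribution $\pi$ above. (If $\cA_i=\{0\}$, take the point mass, and the estimation error below is zero.) Play each $a$ in its support $\lceil n_i\pi(a)\rceil$ times. This takes between $n_i$ and $2n_i$ rounds. Compute the least squares estimate $\hat\theta_i$ from this phase. Let $\cA_{i+1}$ consist of the actions in $\cA_i$ whose estimated reward is within $w_i$ of the largest.

Let $E_i=\max_{a\in\cA_i}|\ip{a}{\hat\theta_i-\ts}|$. Let $V$ be the Gram matrix of the phase and $\xi=V^{-1/2}\sum_sa_s\eta_s$, so that $E_i^2\le(j/n_i)\|\xi\|^2$. The actions of the phase are determined at its start. Conditionally on that start, $\E e^{\ip u\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Averaging over $u\sim\mathcal N(0,I/(2\sigma^2))$ gives $\E e^{\|\xi\|^2/(4\sigma^2)}\le2^{j/2}$. By Jensen's inequality, $\E e^{E_i^2/(4\epsilon_i^2)}\le\sqrt2$. Since $e^z\ge1+z^2/2$ for $z\ge0$, we get $\E E_i^4\le16\epsilon_i^4$, and so $\E E_i\le2\epsilon_i$.

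Let $v_i=\max_{a\in\cA_i}\ip a\ts$. Every action in $\cA_{i+1}$ has mean at least $v_i-w_i-2E_i$. The empirical maximizer always survives and has mean at least $v_i-2E_i$. The true maximizer survives if $2E_i\le w_i$. Hence
\[
\E(v_i-v_{i+1})\le\E\big[2E_i\ind\{2E_i>w_i\}\big]\le\frac{16\,\E E_i^4}{w_i^3}\le256\,\epsilon_J\,2^{-(J-i)/2}.
\]
Summing gives $\E(v_1-v_i)\le C\epsilon_J$. As $\epsilon_J\le\epsilon_i\le w_i$, the largest suboptimality gap in $\cA_{i+1}$ has expectation at most $Cw_i$. The expected regret of block $J$ is therefore at most
\[
4j^2+C\sum_{i<J}n_{i+1}w_i\le4j^2+C\sigma j^2\sum_{i<J}2^{(J+i)/2}\le C(1+\sigma)j^22^J .
\]
If $n\ge j^2$, let $J$ be the least index with $j^24^{J-1}\ge n$. The first $n$ rounds lie in blocks $1,\dots,J$, and $2^J\le4\sqrt n/j$. Summing over these blocks proves the claim. If $n<j^2$, then $R_n\le2n\le2j\sqrt n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

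In this appendix, $\cR$ and $D$ denote values at the start of a round. Whether round $t$ is a probe is $\cF_{t-1}$-measurable. A round that is not a probe is called \emph{premature} if $\cR\ne\cK$ and \emph{informed} if $\cR=\cK$. We bound three quantities and then combine them:
\begin{enumerate}
\item the number of probes;
\item the number $N_{\rm pre}$ of premature rounds in the entire run;
\item the regret of the informed rounds.
\end{enumerate}
All the intermediate results hold for every $c\ge0$.

\subsection{Bounding the number of probes}

\begin{lem}\label{lem:wait}
Suppose some rounds are selected, the selection of round $t$ being $\cF_{t-1}$-measurable. Suppose that a selected round $t$ is a success, an event in $\cF_t$, with conditional probability at least $q$. The probability that at least $n$ rounds are selected and the first $n$ contain no success is at most $(1-q)^n$. The probability that at least $n$ are selected and the first $n$ contain fewer than $\ell$ successes is at most $2^\ell(1-q/2)^n$.
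\end{lem}

\begin{proof}
Fix $z\in[0,1]$, with $0^0=1$. Let $Z_n=z^{Y}$ if at least $n$ rounds are selected and $Y$ of the first $n$ are successes. Let $Z_n=0$ if fewer than $n$ are selected. Conditioning on the start of the $n$th selected round gives $\E Z_n\le(1-q+qz)\E Z_{n-1}$. Take $z=0$ for the first claim. For the second, take $z=1/2$ and apply Markov's inequality.
\end{proof}

Let $N_1$ be the total number of probes with $\cR\ne\cK$. Let $N_2$ be the number of probes in rounds $t\le T$ with $\cR=\cK$ and $D<\alpha k\sqrt t$. When $c=0$, every probe up to time $T$ is of one of these two kinds.

\begin{lem}\label{lem:probes}
For integers $n\ge0$ we have $\Pr(N_1>n)\le ke^{-pn}$. Moreover, $\E N_1\le1+\log(ek)/p$ and $N_2\le\alpha k\sqrt T+1$. Under passive feedback, the bounds on $N_1$ hold for $N_1+N_{\rm pre}$.
\end{lem}

\begin{proof}
If $N_1>n$, some relevant feature is unmarked in the first $n$ probes. Lemma~\ref{lem:wait} and a union bound give the tail estimate. The expectation follows from
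\begin{equation}\label{eq:tail}
\sum_{n\ge0}\min\{1,Ke^{-bn}\}\le1+\frac{1+\log K}b\qquad(K\ge1,\ b>0),
\end{equation}
which holds by comparison with the integral. Once $\cR=\cK$, the counter $D$ is never reset and grows with each probe, which bounds $N_2$. Finally, $N_1+N_{\rm pre}$ counts all rounds with $\cR\ne\cK$. Under passive feedback the first argument applies with every round selected.
\end{proof}

\subsection{Probability of a premature round}

\begin{lem}\label{lem:new}
Suppose round $t$ is a probe and exactly $j<k$ relevant features are known. The conditional probability that no new relevant feature is marked is at most $(1+(k-j)p/\kappa)^{-1}$.
\end{lem}

\begin{proof}
Condition on $\cF_{t-1}$, and let $Z=|\cI_t\cap(\cK\setminus\cR)|$. Its mean $\mu$ is at least $(k-j)p$, and $\E Z^2\le\mu^2+\kappa\mu$. By Cauchy--Schwarz, $\Pr(Z>0)\ge\mu^2/\E Z^2\ge\mu/(\mu+\kappa)$. Thus $\Pr(Z=0)\le(1+\mu/\kappa)^{-1}$.
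\end{proof}

\begin{prop}\label{prop:pre}
Let $\gamma=\log(1+kp/(2\kappa))$. For every real $u>0$,
\[
\Pr(N_{\rm pre}>u)\le3e^{-\alpha\gamma\sqrt u}.
\]
Consequently $\E N_{\rm pre}\le6/(\alpha\gamma)^2$. Also, $\gamma^{-2}\le\frac12+8\Lambda^2$.
\end{prop}

\begin{proof}
Put $a=p/\kappa$. If $N_{\rm pre}>u$, there is a premature round $t>u$. In that round $j=|\cR|$ lies in $\{1,\dots,k-1\}$, and $D\ge\alpha j\sqrt u$. Since $\cR$ only grows, $D$ is the number of probes made so far with $|\cR|=j$, and none of them found a new feature. So the first $\lceil\alpha j\sqrt u\rceil$ probes with $|\cR|=j$ took place and all failed. By Lemmas~\ref{lem:wait} and~\ref{lem:new},
\begin{equation}\label{eq:union}
\Pr(N_{\rm pre}>u)\le\sum_{j=1}^{k-1}\big(1+(k-j)a\big)^{-\alpha j\sqrt u}.
\end{equation}

Let $i=\min\{j,k-j\}$. We claim that $(1+(k-j)a)^j\ge(1+ka/2)^i=e^{\gamma i}$. If $j\le k/2$, then $i=j$ and $k-j\ge k/2$, so the claim is immediate. If $j>k/2$, then $i=k-j$ and $j/i\ge1$. Bernoulli's inequality gives $(1+ia)^{j/i}\ge1+ja\ge1+ka/2$, and we raise both sides to the power $i$.

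Each value of $i$ occurs at most twice in \eqref{eq:union}. With $x=e^{-\alpha\gamma\sqrt u}$, the sum is therefore at most $2x/(1-x)$. This is at most $3x$ when $x\le1/3$. When $x>1/3$, the bound $3x$ on a probability is trivial.

The expectation follows from $\int_0^\infty e^{-b\sqrt u}\,du=2/b^2$. Finally, the standard inequality
\begin{equation}\label{eq:log}
\frac1{\log(1+y)}\le\frac12+\frac1y\qquad(y>0)
\end{equation}
gives $1/\gamma\le\frac12+2\Lambda$, and hence $\gamma^{-2}\le\frac12+8\Lambda^2$.
\end{proof}

\subsection{Regret of the informed rounds}

\begin{lem}\label{lem:informed}
Let $R_T^{\rm inf}$ be the regret of the informed rounds up to time $T$. In the setting of Theorem~\ref{thm:main}(a), with probability at least $1-\delta/3$ we have $R_T^{\rm inf}\le U_k(T,\delta/3)$ for all $T$. In the setting of Theorem~\ref{thm:main}(b), $\E R_T^{\rm inf}\le C(1+\sigma)k\sqrt T$.
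\end{lem}

\begin{proof}
The informed rounds $t_1<t_2<\cdots$ are all played by one copy of the base, which sees no other data. Projection onto $\cK$ preserves the mean reward of every action. Each $t_i-1$ is a stopping time, because being informed is decided before the round is played. So, on $\{t_i<\infty\}$, the noise $\eta_{t_i}$ is $\sigma$-sub-Gaussian given $\cF_{t_i-1}$ and the action.

If there are only finitely many informed rounds, extend this copy's run by fictitious noiseless rounds on the projection of $\cX_1$. The result is an infinite run of the base on a $k$-dimensional problem that meets the hypotheses of Theorem~\ref{thm:base}. Since the regret of each round is nonnegative, $R_T^{\rm inf}$ is at most the regret of the first $T$ steps of that run.
\end{proof}

\subsection{Proof of main result}

\begin{proof}
With $c=0$, every round is a probe counted by $N_1$ or $N_2$, a premature round, or an informed round. Hence
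\begin{equation}\label{eq:decomp}
R_T\le R_T^{\rm inf}+2(N_1+N_2+N_{\rm pre}).
\end{equation}

For (a), Lemma~\ref{lem:probes} gives $N_1\le1+\log(3k/\delta)/p$ with probability at least $1-\delta/3$. Proposition~\ref{prop:pre} with $u=\gamma^{-2}$ gives $N_{\rm pre}\le\frac12+8\Lambda^2$ with probability at least $1-3e^{-\alpha}=1-\delta/3$. Neither event depends on $T$. Intersect them with the event of Lemma~\ref{lem:informed}, and substitute into \eqref{eq:decomp} together with $N_2\le\alpha k\sqrt T+1$.

For (b), take expectations in \eqref{eq:decomp} with $\alpha=1$:
\[
\E R_T\le C(1+\sigma)k\sqrt T+2\Big(1+\frac{\log(ek)}p\Big)+2(k\sqrt T+1)+6+96\Lambda^2 .
\]
The constants and $2k\sqrt T$ are absorbed into the first term.

For (c), use the bounds on $N_1+N_{\rm pre}$ from Lemma~\ref{lem:probes} and omit Proposition~\ref{prop:pre}.
\end{proof}

\section{Proof of Corollary~\ref{cor:noise}}\label{app:noise}

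Irrelevant marks could reset $D$ and restart the base many times, so we make two changes. First, round $t$ is a probe exactly when the total number of earlier probes is less than $(|\cR|+1)\sqrt t$. Second, OFUL is restarted only at the start of rounds $2^s$, $s\ge0$. Throughout the epoch $[2^s,2^{s+1})$ it uses the coordinates known at the start of that epoch, with confidence parameter $\delta_s=\delta/(2(s+1)(s+2))$. If there are no such coordinates, it plays arbitrarily.

\begin{proof}
Let $\iota=\log(2k/\delta)$. For $0\le j<k$, let $G_j$ be the number of probes begun with exactly $j$ relevant features known. Lemma~\ref{lem:new} does not use $k'=0$. Together with Lemma~\ref{lem:wait} and \eqref{eq:log}, it shows that with probability at least $1-\delta/2$,
\[
G_j\le g_j:=1+\iota\Big(\frac12+\frac\kappa{(k-j)p}\Big)\qquad\text{for all }0\le j<k.
\]
Work on this event. The sequence $g_j$ is increasing, and its average is at most $W:=1+\iota(\frac12+\Lambda\log(ek))$. Hence $g_0+\dots+g_j\le(j+1)W$. If round $t$ begins with $j<k$ relevant features known and is not a probe, then $(j+1)\sqrt t\le(j+1)W$, so $t\le W^2$.

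There are at most $P=(k+k'+1)\sqrt T+1$ probes up to time $T$. The rounds up to $T$ that begin with $\cK\not\subseteq\cR$ therefore form an initial segment of length at most $W^2+P$. The epochs that start in this segment contain at most $2(W^2+P)$ rounds in total.

Each later epoch is correctly specified and has dimension at most $k+k'$. Apply Theorem~\ref{thm:base}(a) to it conditionally on its start, as in Lemma~\ref{lem:informed}. The function $U_j$ increases with $j$, and $\sum_s\delta_s=\delta/2$. So with probability at least $1-\delta$, for all $T$,
\[
R_T\le4W^2+6P+\sum_{0\le s\le\log_2T}U_{k+k'}(2^s,\delta_s)=\tilde O\big((k+k')\sqrt T+\Lambda^2\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We give one construction for each term. Part (a) follows from the first two by taking the larger bound. When $p>1/2$ the first suffices, because then $\log(k)/p\le2k\sqrt T$. We use throughout that $R_T\ge R_n$ for $n\le T$.

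\subsection{The term $k\sqrt T$}

Theorem~24.1 of \citet{ls20} states the following. On the action set $[-1,1]^r$ with standard Gaussian noise, every algorithm has $\E R_T\ge e^{-2}r\sqrt T/8$ for some $\theta\in\{\pm T^{-1/2}\}^r$. The optimum is a vertex, so the bound also holds on the action set $\{\pm1\}^r$.

Take $r=\min\{k,\lfloor\sqrt T\rfloor\}$, so that all means lie in $[-1,1]$. In the actions and in $\theta$, replace the last coordinate by $k-r+1$ copies, each divided by $\sqrt{k-r+1}$. Means and norms are unchanged, and there are now exactly $k$ features, all relevant and nonzero in every action. Mark all of them in every round. These marks carry no information about $\theta$, so $\E R_T\ge e^{-2}\min\{T,k\sqrt T\}/16$ on one of these instances.

\subsection{The term $\log(k)/p$}

Let $p\le1/2$, $n=\min\{T,1+\lfloor\log(k)/(2p)\rfloor\}$ and $N=4n$. We split the identity of the best action into $k$ shares, any $k-1$ of which say little about it.

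\paragraph{Instances.} Let $\mathcal V$ be the set of nonzero integers of absolute value at most $5k$. Features are indexed by pairs $(i,f)$, where $i\in[k]$ and $f:[N]\to\mathcal V$. There are $N$ actions, and coordinate $(i,f)$ of action $b$ is $f(b)$.

Draw $a$ uniformly from $[N]$. Independently, draw $f_1,\dots,f_{k-1}$ independently and uniformly from $\{2,3,4,5\}^{[N]}$. With $\ind_a$ the indicator function of $a$, put
\[
f_k=\ind_a-\sum_{i<k}f_i,\qquad\ts=\sum_{i=1}^k\ue_{(i,f_i)}.
\]
The function $f_k$ takes values in $\mathcal V$, and action $b$ has mean reward $\ind\{b=a\}$.

Let $H_1,H_2,\dots$ be independent subsets of $[k]$, independent of everything else, each containing each index independently with probability $p$. Set $\cI_t=\{(i,f_i):i\in H_t\}$. Each value of $(a,f_1,\dots,f_{k-1})$ defines an instance in $\cM(k,p,1)$ with passive, independent marks.

\paragraph{One share is often missing.} We have $(1-p)^{n-1}\ge e^{-2p(n-1)}\ge1/k$. So with probability at least $1-(1-1/k)^k\ge1/2$, some index lies in none of $H_1,\dots,H_{n-1}$. Condition on such values of these sets, and fix a missing index $i$. The marks that can influence the first $n$ actions are then determined by $F=(f_l)_{l\ne i}$.

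\paragraph{The other shares hide $a$.} The conditional law of $F$ given $a$ is within total variation distance $1/4$ of a law that does not depend on $a$. If $i=k$, this holds because $F$ is independent of $a$. If $i<k$, write
\[
f_k=-(f_i-\ind_a)-\sum_{l<k,\ l\ne i}f_l .
\]
Thus $F$ is a fixed function of $f_i-\ind_a$ and $(f_l)_{l<k,\,l\ne i}$, which are independent given $a$. The law of $f_i-\ind_a$ differs from that of $f_i$ only in coordinate $a$, where it is uniform on $\{1,2,3,4\}$ instead of $\{2,3,4,5\}$. The distance between these laws is $1/4$.

\paragraph{Regret.} Consider a shadow run in which the algorithm receives the same marks, but the rewards $y_t=\eta_t$. Let $B$ be the set of actions it plays in the first $n$ rounds. Then $|B|\le n$, and $B$ is a function of $F$, the noise and the algorithm's internal randomness. Therefore
\[
\Pr(a\in B)\le n/N+1/4=1/2.
\]
If $a\notin B$, the real run coincides with the shadow run for $n$ rounds and has regret $n$. Removing the conditioning, the regret averaged over the instances is at least $n/4\ge\frac14\min\{T,\log(k)/(2p)\}$. Some instance has expected regret at least this average.

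\subsection{The term $\kappa^2/(kp)^2$}

Let $n=\min\{T,\lfloor(\Lambda/(72A))^2\rfloor\}$. We may assume $n\ge1$, so $\Lambda\ge72$. Put $r=k-1\ge2$. Partition $[r]$ into $g=\lceil r/\lfloor\kappa\rfloor\rceil$ groups of size at most $\kappa$. Since $\lfloor\kappa\rfloor\ge\kappa/2$ and $\kappa\le k$, we have $g\le3k/\kappa$. Hence $gp\le3/\Lambda\le1/24$. Let $N=\lceil1/(gp)\rceil$.

\paragraph{Actions and rewards.} The features are $0$ and the pairs $(i,a)\in[r]\times[N]$. Fix nonzero numbers $s_1,\dots,s_r$ with sum zero. The actions are $z_0=\ue_0$ and
\[
z_b=\frac12\ue_0+\frac1{\sqrt r}\sum_{i}\ue_{(i,b)}+\varepsilon\sum_{i,a}s_i\ue_{(i,a)},\qquad b\in[N].
\]
Here $\varepsilon>0$ is so small that $\|z_b\|\le2$ and no coordinate of $z_b$ vanishes. The last sum serves only to make every feature present in $z_b$. Define
\[
\theta^0=\frac12\ue_0,\qquad\theta^a=\frac12\ue_0+\frac1{2\sqrt r}\sum_i\ue_{(i,a)},\quad a\in[N].
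\]
All these vectors have norm at most $1$. Under $\theta^0$, action $z_0$ has mean $1/2$ and all other actions have mean $1/4$. Under $\theta^a$, the only change is that $z_a$ has mean $3/4$.

\paragraph{Marks.} Feature $0$ is marked in every round of every instance. Under $\theta^0$ nothing else is marked, so this instance lies in $\cM(1,1,1)$.

Let $\nu$ be the law of the subset of $[r]$ obtained by including each group independently with probability $p$. Since $\nu(\{\emptyset\})\ge1-gp\ge1/(N+1)$, there is a probability law $\nu'$ with
\[
\nu=\frac1{N+1}\delta_\emptyset+\frac N{N+1}\nu' .
\]
A sample from $\nu'$ is nonempty with probability at most $2gp$. Let $H_1,H_2,\dots$ be independent samples from $\nu'$. Under $\theta^a$, the $l$th play of an action other than $z_0$ also marks $\{(i,a):i\in H_l\}$.

For a uniformly random action, the set of marked indices $i$ then has law $\nu$. So each relevant feature is marked with probability at least $p$. For $U\subseteq\cK$, the count $|\cI_t\cap U|$ is a sum of independent variables with values in $[0,\kappa]$, and its variance is at most $\kappa$ times its mean. The instance therefore lies in $\cM(k,p,\kappa)$. When $\kappa=1$ the groups are singletons, and the marks are independent.

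\paragraph{Regret.} Run the algorithm on all $N+1$ instances with the same noise, the same internal randomness and the same sets $H_l$. Let $Q$ be the number of plays other than $z_0$ in the first $n$ rounds under $\theta^0$. Each such play costs $1/4$, so the hypothesis gives $\E Q\le4A\sqrt n$. Moreover, $Q$ is independent of the sets $H_l$.

Let $\mathcal E_a$ be the event that the run under $\theta^0$ plays $z_a$ in the first $n$ rounds, or that one of $H_1,\dots,H_Q$ is nonempty. Then
\[
\frac1N\sum_{a=1}^N\Pr(\mathcal E_a)\le\Big(\frac1N+2gp\Big)\E Q\le12gpA\sqrt n\le\frac{36A\sqrt n}\Lambda\le\frac12 .
\]
Choose $a$ with $\Pr(\mathcal E_a)\le1/2$. Outside $\mathcal E_a$, the runs under $\theta^0$ and $\theta^a$ agree for $n$ rounds and never play $z_a$. Each of these rounds costs at least $1/4$ under $\theta^a$. Hence $\E R_n\ge n/8$ on that instance, which proves part (b). \qed

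\section{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $\ell=c\log T$. Let $N_3$ be the number of probes begun while $h(i)<\ell$ for some $i\in\cK$. Every probe up to time $T$ is counted by $N_1$, $N_2$ or $N_3$. So \eqref{eq:decomp} holds with $2N_3$ added to its right side.

If $N_3>n$, some relevant feature has fewer than $\ell$ marks in the first $n$ probes. By Lemma~\ref{lem:wait}, $\Pr(N_3>n)\le k2^\ell e^{-pn/2}$. By \eqref{eq:tail},
\begin{equation}\label{eq:n3}
\E N_3\le1+\frac{2(\log(ek)+c\log T)}p .
\end{equation}

For the first claim, put $u=1/(kp)\le\Lambda$. Since $\log y\le y$,
\[
\log T=2\log k+2\log\frac uk+2\log\frac{\sqrt T}u\le2\log k+\frac{2u}k+\frac{2\sqrt T}u .
\]
Multiplying by $1/p=ku$ gives $\log(T)/p\le2\log(k)/p+2\Lambda^2+2k\sqrt T$. Thus \eqref{eq:n3} is at most $C(1+c)$ times the bound of Theorem~\ref{thm:main}(b). Lemmas~\ref{lem:probes} and~\ref{lem:informed} and Proposition~\ref{prop:pre} bound the other terms as before.

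Now let Assumption~\ref{a:gap} hold with $c\ge3\rho$. Write $h_t$ for the counts after round $t$. For each of the $2(k-1)$ ordered pairs $(i,i')$ of consecutive features, define
\[
Z_t=(1+1/\rho)^{h_t(i)}\,\ind\{h_t(i')=0\},\qquad Z_0=1 .
\]
This process changes only in probes. In a probe, let $v$ be the conditional probability that $i'$ is marked, and let $w$ be the conditional probability that $i$ is marked and $i'$ is not. Assumption~\ref{a:gap} gives $w\le\rho v$, so
\[
\E(Z_t\mid\cF_{t-1})=Z_{t-1}(1+w/\rho-v)\le Z_{t-1}.
\]
Hence $\E Z_t\le1$ for all $t$.

If round $t$ is premature, then $t\ge2$ and $\cR$ is a nonempty proper subset of $\cK$. So there are consecutive features $i\in\cR$ and $i'\notin\cR$. They satisfy $h_{t-1}(i)\ge c\log t$ and $h_{t-1}(i')=0$. Because $(1+1/\rho)^c\ge2^3>e^2$, this pair has $Z_{t-1}\ge t^2$. Markov's inequality and a union bound over the pairs give
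\[
\E N_{\rm pre}\le2k\sum_{t\ge2}t^{-2}\le2k .
\]
Using this in place of Proposition~\ref{prop:pre}, together with \eqref{eq:n3} and Lemmas~\ref{lem:probes} and~\ref{lem:informed}, proves the second claim.
\end{proof}

\end{document}
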